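# Polynomial-Time Maximum Entropy Exploration of Connected Supports with Unknown Constraints of Bounded Degree and Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum entropy manifold exploration asks for the uniform distribution on the support $\Omega$ of a pre-trained diffusion model, given only its score. We give a polynomial-time algorithm that needs neither a fine-tuning oracle nor a mixing assumption. We assume that $\Omega\subseteq[-1,1]^d$ is cut out by constraints without thin cracks, whose interaction graph has degree $\Delta$ and treewidth $k$. We also assume that $\Omega$ stays connected when eroded by $\eta/2$ and by $\eta$, and that one point at depth $\eta$ is known. The constraints and the graph are unknown. Given the denoiser at one small noise level, with uniform error at most $(\eta/d)^{C\Delta}$, the algorithm runs in time $(d/\eta)^{O(k\Delta^2)}$. It builds an exact uniform sampler for a set that lies in $\Omega$ and contains every point at depth $\eta$. The pre-trained density is arbitrary and only determines how small the noise level must be. For bounded degree and arbitrary treewidth, polynomially many score evaluations still suffice if computation is unrestricted. In the same oracle model, dropping either connectivity or the degree bound makes exponentially many evaluations necessary, even on trees.

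## 1. Introduction

A generative model trained on valid designs records which designs are valid and how often each one occurred. For discovery, one wants the first kind of information without the second. De Santi et al. (2025) formalized this as *maximum entropy manifold exploration*: among all distributions on the support $\Omega$ of a pre-trained diffusion model, find one of largest entropy. Their algorithm, S-MEME, repeatedly fine-tunes the model on the reward $-\log p$. They prove convergence when the fine-tuning solver is accurate enough, and leave the cost of such a solver open.

There are two obstacles to bounding this cost. Reweighting samples fails when most of the volume of $\Omega$ has exponentially small probability. Running a Markov chain on $\Omega$, such as the tempered Langevin dynamics of Li et al. (2025), fails when $\Omega$ has a bottleneck. Both obstacles can occur when validity only relates consecutive coordinates. This raises the question:

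> *Can the structure of the valid designs alone make exploration efficient, whatever the pre-trained density and however narrow the bottlenecks?*

**Our approach.** We study supports defined by unknown local constraints, such as tolerances on bond lengths and angles along a chain (Section 3). We first turn the inexact score into an exact membership test for a discretized support with the same locality (Section 4). We then grow a polynomial-size archive of valid designs by mutation and crossover, keeping a design only when it shows a new local pattern (Section 5). Crossover lets the archive realize the patterns of distant designs without following a path to them. The cuts needed for crossover are learned along the way.

**Our contributions.** Under the assumptions of Section 3 we prove the following.

- For bounded degree and treewidth, a polynomial-time algorithm generates only valid designs and attains at least the maximum entropy of the $\eta$-interior of $\Omega$ (Theorem 6.1). Its running time involves no density ratio and no isoperimetric constant.
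- For bounded degree and any treewidth, polynomially many score evaluations suffice, with unrestricted computation (Theorem 6.3).
- Without connectivity, or without the degree bound, our oracle must be queried exponentially often (Theorem 7.1). Without the treewidth bound, the problem is NP-hard for algorithms that use only a membership test (Proposition 7.2).

## 2. Background and Notation

**General notation.** Let $\mathcal X=[-1,1]^d$ with $d\ge2$. Norms and distances are in $\ell_\infty$ unless marked otherwise. The restriction of $x$ to $U\subseteq[d]$ is $x_U$, and $\mathrm{pr}_UK=\{x_U:x\in K\}$. The *mutation* $x^{i\to a}$ sets coordinate $i$ of $x$ to $a$. The *crossover* $x[A\leftarrow y]$ equals $y$ on $A$ and $x$ elsewhere. In a graph, $\partial A$ is the set of vertices outside $A$ with a neighbor in $A$.

**Diffusion models.** Let $p$ be the pre-trained distribution, with support $\Omega\subseteq\mathcal X$, and let $p_\sigma=p*\mathcal N(0,\sigma^2I)$. Knowing the score is equivalent to knowing the *denoiser*
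$$m_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y)=\mathbb E[X\mid X+\sigma Z=y],\qquad X\sim p,\ Z\sim\mathcal N(0,I).$$

**Treewidth.** Order the vertices of a graph. Let $A_v$ be the component of $v$ in the subgraph induced by $v$ and the earlier vertices. The graph has treewidth at most $k$ exactly when some order has $|\partial A_v|\le k$ for every $v$. This is the standard characterization by elimination orders (Rose et al., 1976; Bodlaender, 1998). Induced subgraphs inherit the bound.

## 3. Problem Setting: Exploration under Unknown Local Constraints

The problem of De Santi et al. is
$$\max_\mu\ \mathcal H(\mu)\quad\text{subject to}\quad\operatorname{supp}\mu\subseteq\Omega,$$
where $\mathcal H$ is differential entropy. When $\Omega$ has positive volume, the solution is uniform on $\Omega$ and has entropy $\log\operatorname{vol}\Omega$. We work in this setting. A low-dimensional manifold enters as a thin neighborhood, such as $\{x:|g_j(x)|\le\tau\text{ for all }j\}$.

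Define the *depth* $\rho(x)=\operatorname{dist}(x,\mathbb R^d\setminus\Omega)$ and the erosions $\Omega_t=\{x:\rho(x)\ge t\}$. Fix $\eta\in(0,1/2]$ and integers $\Delta\ge2$, $k\ge1$.

**Assumption 3.1 (Local constraints).** There are finitely many *scopes* $C_j\subseteq[d]$ and closed sets $Q_j\subseteq\mathbb R^{C_j}$ with
$$\Omega=\{x\in\mathbb R^d:x_{C_j}\in Q_j\text{ for all }j\}.$$
Let $G$ join two coordinates when they share a scope. Then $G$ has degree at most $\Delta$ and treewidth at most $k$.

**Assumption 3.2 (No thin cracks).** For every $j$, every $z\notin Q_j$ and every $t\in(0,\eta]$, some $z'$ satisfies $\|z'-z\|\le t$ and $\operatorname{dist}(z',Q_j)\ge\eta t$.

**Assumption 3.3 (Connectivity).** The sets $\Omega_\eta$ and $\Omega_{\eta/2}$ are connected, and a point $x^0\in\Omega_\eta$ is given.

**Assumption 3.4 (Approximate score).** For some $\delta\in(0,1)$, we can evaluate on $\mathcal X$ a map $\hat m$ with $\sup_{\mathcal X}\|\hat m-m_\sigma\|_2\le\delta$. The noise level satisfies $\sigma^2L\le\delta$, where every Euclidean ball of radius $\delta$ centered in $\Omega$ has $p$-mass at least $e^{-L}$.

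The algorithm is not given the scopes, the sets $Q_j$ or the graph. By compactness, a finite $L$ exists for every $p$, so the density is unrestricted. Exponentially rare regions only require a polynomially small $\sigma$. The permitted error in the score itself is $\delta/\sigma^2$.

**Example 3.5 (A bottleneck).** Let $\Omega$ consist of the $x\in\mathcal X$ in which each consecutive pair $(a,b)$ satisfies
$$|a-b|\le\tfrac1{8d},\qquad\text{or}\qquad a,b\ge\tfrac14,\qquad\text{or}\qquad a,b\le-\tfrac14 .$$
Here $\Delta=2$ and $k=1$. Take $\eta=1/(32d)$.

Shrinking the interval between $a$ and $b$ preserves this constraint and its erosions. Hence widening a violating pair verifies Assumption 3.2. Clipping all coordinates at a decreasing level moves any point of $\Omega_t$ to the diagonal, so $\Omega_t$ is connected for $t\le\eta$.

However, the slab $|x_1|\le1/8$ meets $\Omega$ in volume at most $(4d)^{1-d}$, while each side has volume at least $(3/4)^d$. The uniform law on $\Omega$ therefore has a Poincaré constant of at least $d^{\,cd}$ for large $d$, with $c>0$ a constant.

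**Remark 3.6.** Suppose $\Omega$ is connected and has an inward field $V$, which is $\Lambda$-Lipschitz in $\ell_2$ and satisfies
$$\rho(x+tV(x))\ge\min\{\rho(x)+t,\ t_0\}\qquad(x\in\Omega,\ 0\le t\le t_0).$$
For $t\le t_0$, the map $x\mapsto x+tV(x)$ sends $\Omega$ to a connected subset of $\Omega_t$. Each point of $\Omega_t$ is joined to its image by a segment in $\Omega_t$, so $\Omega_t$ is connected. The map shrinks distances by a factor of at worst $1-\Lambda t$. Thus $\operatorname{vol}\Omega_\eta\ge(1-\varepsilon)\operatorname{vol}\Omega$ whenever $\eta\le\min\{t_0,\varepsilon/(\Lambda d)\}$.

## 4. From an Approximate Score to an Exact Test

Integrating the denoiser along a segment estimates the distance to $\Omega$. Proofs for this section are in Appendix A.

**Lemma 4.1 (Weak test).** Let $\xi\in(0,1)$ and $\delta\le\xi^2/(32\sqrt d)$. There is a test, using $\lceil64d/\xi^2\rceil$ evaluations of $\hat m$, that accepts every $y\in\Omega$ and rejects every $y$ with $\operatorname{dist}(y,\Omega)\ge\xi$.

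Near the boundary this test may answer arbitrarily, so the set it accepts need not have any local structure. Depth does have such structure. The complement of $\Omega$ is a union of cylinders, so
$$\rho(x)=\min_j\operatorname{dist}\big(x_{C_j},\ \mathbb R^{C_j}\setminus Q_j\big).\tag{1}$$

**Lemma 4.2 (Measuring depth).** Let $0<t\le\eta$ and $\xi=\eta t/2$. With $(d/t)^{O(\Delta)}$ weak tests one can compute $\hat\rho(x)$ such that
$$\min\{\rho(x),\eta\}\le\hat\rho(x)\le\min\{\rho(x),\eta\}+2t .$$

Divide $\mathcal X$ into closed cubic cells, with $q=\lceil16/\eta\rceil$ cells per side. Let $\Gamma^d$ be the set of cell centers, and let $z^0$ be the center of a cell containing $x^0$. By (1), depth takes at most $J=(dq+1)^{\Delta+1}$ values on this exponentially large grid. Some threshold is therefore far from all of them.

Put $t=\eta/(40J)$. For $\ell\in\{0,\dots,J\}$ define
$$\theta^-=\tfrac\eta8+5\ell t,\qquad\theta^+=\tfrac\eta2+5\ell t,\qquad M^\pm=\{z\in\Gamma^d:\rho(z)\ge\theta^\pm\}.$$
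By (1), each $M^\pm$ is defined by constraints on the scopes $C_j$. A *move* in $M^\pm$ is a mutation that stays in $M^\pm$. Let $R^\pm$ be the set reachable from $z^0$ by such moves.

**Proposition 4.3 (Exact test).** Suppose $\delta\le(\eta/d)^{C\Delta}$ for a large enough absolute constant $C$.

1. For each $\ell$, there is a procedure of cost $(d/\eta)^{O(\Delta^2)}$ that either decides membership in $M^\pm$ correctly or aborts. For at least one $\ell$ it never aborts.
2. Every cell that meets $\Omega_\eta$ has its center in $R^+$. Every cell with center in $M^-$ lies in $\Omega$.
3. $M^+\subseteq R^-$.

## 5. Algorithm: Exploration by Local Novelty

Let $M$ be $M^-$ or $M^+$. For $P\subseteq[d]$, freeze the other coordinates at $z^0$ and put
$$M_P=\{x\in\Gamma^P:(x,z^0_{[d]\setminus P})\in M\}.$$
Let $R_P$ be the set reachable from $z^0_P$ by moves in $M_P$. A *pattern* is an assignment to at most $u=3k+2\Delta+3$ coordinates. The algorithm maintains a subgraph $F$ of the unknown graph $G$.

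> **Algorithm 1: ARCHIVE$(M,P,F)$**
>
> 1. Let $\mathcal C$ consist of all unions of components of $F[P]-S$, for all $S\subseteq P$ with $|S|\le k$.
> 2. Set $\mathcal A=\{z^0_P\}$.
> 3. The *candidates* are the mutations of members of $\mathcal A$ and the crossovers $x[A\leftarrow y]$ with $x,y\in\mathcal A$ and $A\in\mathcal C$. While some candidate lies in $M_P$ and shows a pattern that no member of $\mathcal A$ shows, add it to $\mathcal A$.
> 4. Return $\mathcal A$.

The archive has at most $(dq+1)^u$ members. Nevertheless, it shows every sufficiently small pattern of every reachable design. Proofs for this section are in Appendix B.

**Lemma 5.1 (Completeness).** If $F\subseteq G$, there is a set $K_P$ with $R_P\subseteq K_P\subseteq M_P$ such that
$$\mathrm{pr}_UK_P=\mathrm{pr}_U\mathcal A\qquad\text{whenever }|U|\le2k+2\Delta+2 .$$

The family $\mathcal C$ has polynomial size when $F[P]$ has few components, so we need to discover edges. Say that $x\in M_P$ *witnesses* $\{i,j\}$ if two mutations, at $i$ and at $j$, each stay in $M_P$ but leave it when applied together. The violated constraint must then involve both coordinates. Hence a witnessed pair is an edge of $G$.

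> **Algorithm 2: EXPLORE**
>
> Run the following for $\ell=0,1,\dots,J$, until a run finishes without aborting.
>
> 1. Let $F$ be the edgeless graph on $[d]$.
> 2. For each $M\in\{M^-,M^+\}$ and each union $P$ of at most $\Delta+1$ components of $F$, compute ARCHIVE$(M,P,F)$. If a member witnesses a pair in different components of $F$, add that edge to $F$ and restart this step.
> 3. For each component $P$ of $F$, use ARCHIVE$(M^+,P,F)$ to build a uniform sampler for $K_P$.
> 4. Return the union $\hat\Omega$ of the cells with centers in $\prod_PK_P$.

The final $F$ may miss many edges of $G$. The next two lemmas show that this does no harm.

**Lemma 5.2 (Independence).** When step 2 ends, $R^\pm=\prod_PR^\pm_P$, where $P$ ranges over the components of $F$.

**Lemma 5.3 (Sampling).** Suppose $F\subseteq G$ and $F[P]$ is connected. From the archive, in time $(dq)^{O(k\Delta^2)}$, one can construct a recursion that samples uniformly from $K_P$. It also evaluates $\sum_{z\in K_P}\prod_iw_i(z_i)$ for any weights $w_i$.

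## 6. Exploration Guarantees

We count oracle calls and arithmetic operations at unit cost.

**Theorem 6.1 (Efficient exploration).** Under Assumptions 3.1–3.4 with $\delta\le(\eta/d)^{C\Delta}$, Algorithm 2 runs deterministically in time $(d/\eta)^{O(k\Delta^2)}$. It returns a description of a set $\hat\Omega$ with
$$\Omega_\eta\subseteq\hat\Omega\subseteq\Omega .$$
Within the same time bound one can compute $\operatorname{vol}\hat\Omega$ and sample exactly from the uniform law $\hat\mu$ on $\hat\Omega$. In particular, every sample is valid and
$$\mathcal H(\hat\mu)\ge\log\operatorname{vol}\Omega_\eta .$$

**Corollary 6.2.** If in addition $\operatorname{vol}\Omega_\eta\ge(1-\varepsilon)\operatorname{vol}\Omega$, then $\hat\mu$ is within $\varepsilon$ in total variation of the maximum entropy distribution on $\Omega$. Its entropy is within $\log\frac1{1-\varepsilon}$ of the optimum.

The output is again a diffusion model. Take $w_i(a)$ in Lemma 5.3 to be the Gaussian mass of the interval centered at $a$. This gives the noised density of $\hat\mu$ at any noise level, and differentiating one weight at a time gives its score. For constraints of bounded range on a two-dimensional pixel grid, $k=O(\sqrt d)$, and the running time is $\exp(O(\sqrt d\log(d/\eta)))$.

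Treewidth is needed only to bound the computation.

**Theorem 6.3 (Arbitrary treewidth).** Under the assumptions of Theorem 6.1, without any bound on treewidth, $(d/\eta)^{O(\Delta^2)}$ evaluations of $\hat m$ determine a set $\hat\Omega$ with $\Omega_\eta\subseteq\hat\Omega\subseteq\Omega$. The computation between evaluations may take exponential time.

These results are proved in Appendix C.

## 7. Limits of Exploration

**Theorem 7.1 (Connectivity and degree are needed).** Let $\eta=400^{-2}$, $\delta\in(0,1)$ and $n\ge2$. There are two families of instances, in dimension at most $3n$, in which $G$ is a tree:

- **(a)** $\Delta=4$, and all assumptions hold except that $\Omega$ has two components.
- **(b)** All assumptions hold, but $\Delta=2n$.

In both families the denoiser has error at most $\delta$ on $\mathcal X$ at every noise level. Consider a randomized algorithm that makes $r$ queries in $\mathcal X$, at any noise levels, and outputs a point. Each family contains an instance on which the output law is at total variation distance at least
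$$1-24^{-n}-(r+1)e^{-n/8}$$
from the uniform law on any set between $\Omega_\eta$ and $\Omega$.

Algorithm 2 uses the score only through the weak test. For algorithms of this kind, the treewidth bound is also needed.

**Proposition 7.2.** There is a constant $\eta>0$ with the following property, unless $\mathrm{NP}=\mathrm{RP}$. Under Assumptions 3.1–3.3 with $\Delta=3$ and unbounded treewidth, no randomized polynomial-time algorithm with only membership access to $\Omega$ can sample uniformly from a set between $\Omega_\eta$ and $\Omega$.

Proofs are in Appendix D.

## 8. Related Work

**Exploration with diffusion models.** De Santi et al. (2025) introduced the problem, building on maximum state entropy exploration (Hazan et al., 2019). Li et al. (2025) showed that support information appears in the score at order $\sigma^{-2}$, and so survives errors that destroy density information. Lemma 4.1 is a quantitative use of their observation. They identify the small-noise stationary law of a tempered Langevin dynamics on a smooth manifold, and leave its general convergence rate open. Moitra et al. (2026) classify the cost of steering by quadratic rewards. We know of no earlier polynomial bound for exploration that is free of both density ratios and isoperimetric constants.

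**Sampling from implicit sets.** Membership-oracle samplers, starting with Dyer et al. (1991), rely on isoperimetry. Dynamic programming handles *known* constraints of bounded treewidth (Dechter and Pearl, 1989; Bienstock and Muñoz, 2018). Recent tree-structured algorithms place the structure on the distribution (Bhattacharyya et al., 2026; Gruhlke et al., 2026). Here only the support is structured.

**Learning structure.** Learning constraints from queries is known as constraint acquisition (Bessiere et al., 2017). The search in Lemma 5.3 follows Arnborg et al. (1987) and Narasimhan and Bilmes (2004), with a test on relations in the spirit of Dechter and Pearl (1992). Theorem 6.3 applies the hypothesis elimination used for factored MDPs (Diuk et al., 2009). Choosing a threshold away from all relevant values resembles the rounding of Saks and Zhou (1999).

**Novelty search.** Keeping only states with a new small pattern is the pruning rule of Lipovetzky and Geffner (2012). Crossover along an interaction graph appears in Tinós et al. (2015), and four-point tests for interactions in Munetomo and Goldberg (1999). What is new here is the proof that their combination is complete on an unknown graph, and that an inexact score can drive it. The archive does not decide reachability, which is PSPACE-complete for local constraints even at bounded bandwidth (Wrochna, 2018). It finds a tractable set between the reachable designs and the valid ones.

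## 9. Conclusion

For connected supports with regular constraints of bounded degree and treewidth, an approximate score suffices for maximum entropy exploration in polynomial time, regardless of the density or of bottlenecks. The result has clear limits. The exponents are large, the denoiser must be accurate on the whole box, and supports of zero volume are not covered. It also remains open whether an algorithm that uses more of the score than a membership test can avoid the treewidth bound.

## Appendix A. Proofs for Section 4

### A.1 Proof of Lemma 4.1

Reject points outside $\mathcal X$ without a query. Define
$$\Phi(y)=-2\sigma^2\log\int e^{-\|y-x\|_2^2/(2\sigma^2)}\,dp(x).$$
Then $\Phi(y)\ge\operatorname{dist}(y,\Omega)^2$. For $y\in\Omega$, Assumption 3.4 gives $\Phi(y)\le\delta^2+2\sigma^2L\le3\delta\le\xi^2/8$.

The function $\|y\|_2^2-\Phi(y)$ is a positive multiple of a log-Laplace transform. It is therefore convex, and its gradient is $2m_\sigma(y)$, with $m_\sigma(y)\in\mathcal X$. Put $v=y-x^0$, so that $\|v\|_2\le2\sqrt d$. The function
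$$s\mapsto2\langle m_\sigma(x^0+sv),v\rangle,\qquad s\in[0,1],$$
is nondecreasing with values in $[-4d,4d]$. Its Riemann sum with $\lceil64d/\xi^2\rceil$ equal steps has error at most $\xi^2/8$. Using $\hat m$ adds at most $4\sqrt d\,\delta\le\xi^2/8$.

We thus obtain an estimate $E$ of $\Phi(y)-\Phi(x^0)$ with error at most $\xi^2/4$. If $y\in\Omega$, then $E\le3\xi^2/8$. If $\operatorname{dist}(y,\Omega)\ge\xi$, then $E\ge5\xi^2/8$. Accept when $E\le\xi^2/2$. ∎

### A.2 Proof of Lemma 4.2

Test $x+v$ for every $v\in\xi\mathbb Z^d$ with $\|v\|\le3\eta$ and at most $\Delta+1$ nonzero entries. There are at most $(12d/t+1)^{\Delta+1}$ such vectors. Let $\hat\rho(x)$ be the minimum of $\eta$ and the norms of the rejected $v$. Rejected points lie outside $\Omega$, which gives the lower bound.

For the upper bound we may assume $\rho(x)<\eta$. By (1), there are $j$ and $z\notin Q_j$ with $\|z-x_{C_j}\|\le\rho(x)+t/2$. Assumption 3.2 gives $z'$ within $t$ of $z$ with $\operatorname{dist}(z',Q_j)\ge2\xi$.

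Round $z'-x_{C_j}$ to the lattice and extend by zeros to get $v$. Scopes are cliques of $G$, so $|C_j|\le\Delta+1$. Moreover $\|v\|\le\rho(x)+2t\le3\eta$ and $\operatorname{dist}(x+v,\Omega)\ge\xi$. So $v$ is tested and rejected. ∎

### A.3 Proof of Proposition 4.3

Here $\xi=\eta^2/(80J)$, so Lemma 4.1 applies when $C$ is large enough. Lemmas 4.1 and 4.2 then give the stated cost.

*Part 1.* For $\theta\in\{\theta^-,\theta^+\}$, answer no if $\hat\rho(z)<\theta$. Answer yes if $\hat\rho(z)\ge\theta+2t$. Otherwise abort. Since $\theta+2t<\eta$, the answers are correct, and an abort implies $\rho(z)\in[\theta-2t,\theta+2t)$. These intervals are pairwise disjoint over all $\ell$ and both signs.

Group the terms of (1) by scope. Each value of $\rho$ on the grid is then determined by a scope and an assignment to it, so there are at most $J$ values. One of the $J+1$ indices $\ell$ therefore never aborts.

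*Parts 2 and 3.* Depth is 1-Lipschitz, and each point of a cell is within $1/q\le\eta/16$ of its center. Since $\theta^-\ge\eta/8$, cells with centers in $M^-$ lie in $\Omega$.

Let $a\in\{\eta,\eta/2\}$. The cells meeting $\Omega_a$ form a finite closed cover of a connected set. Any two of them are therefore linked by a chain in which consecutive cells share a point $x\in\Omega_a$. Change one center into the next, one coordinate at a time. All intermediate points are within $1/q$ of $x$, so they have depth at least $a-\eta/16$.

For $a=\eta$ this exceeds $\theta^+\le5\eta/8$, which completes part 2. For $a=\eta/2$ it exceeds $\theta^-\le\eta/4$. As $M^+\subseteq\Omega_{\eta/2}$, part 3 follows. ∎

## Appendix B. Proofs for Section 5

The set $M_P$ is defined by constraints on cliques of $G[P]$. Take neighborhoods in $G[P]$. We use two consequences of locality.

- **(L1)** For $x\in M_P$, whether a modification on a set $I$ stays in $M_P$ depends on $x$ only through $x_{I\cup\partial I}$.
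- **(L2)** If $x,y\in M_P$ agree on $\partial A$, then $x[A\leftarrow y]\in M_P$. Indeed, each clique either misses $A$ or lies in $A\cup\partial A$.

For the analysis only, fix an order of $P$ with $|\partial A_v|\le k$ for all $v$, and put $B_v=\partial A_v\cup\{v\}$. All vertices of $\partial A_v$ come after $v$. We have the following facts.

- **(E1)** Each clique lies in $B_v$, where $v$ is its earliest vertex.
- **(E2)** Each component of $A_v\setminus\{v\}$ equals $A_w$, where $w$ is its latest vertex. Call these sets the *children* of $A_v$. Each is adjacent to $v$, so there are at most $\Delta$ of them, and $\partial A_w\subseteq B_v$. Each component of $G[P]$ also has the form $A_w$.
- **(E3)** Each $B_w$ either misses $A_v$ or lies in $A_v\cup\partial A_v$. To see this, suppose $B_w$ meets $A_v$. Then $w$ is no later than $v$, and $A_w$ meets or is adjacent to $A_v$. So $A_w\subseteq A_v$.
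- **(E4)** If $F\subseteq G$, then $A_v\in\mathcal C$. No edge of $F[P]-\partial A_v$ leaves $A_v$, so $A_v$ is a union of its components.

### B.1 Proof of Lemma 5.1

At termination, every pattern of every candidate in $M_P$ is shown by a member of $\mathcal A$. Define
$$K_P=\{x\in\Gamma^P:x_{B_v}\in\mathrm{pr}_{B_v}\mathcal A\text{ for all }v\in P\}.$$
Clearly $\mathcal A\subseteq K_P$, and (E1) gives $K_P\subseteq M_P$.

*Projections.* Fix $x\in K_P$ and $U$ with $|U|\le2k+2\Delta+2$. We show by induction along the order that, for each $v$, some member of $\mathcal A$ agrees with $x$ on $B_v\cup(U\cap A_v)$.

Start with $y\in\mathcal A$ agreeing with $x$ on $B_v$, and process the children $A_w$ of $A_v$ in turn. By induction, some $y'\in\mathcal A$ agrees with $x$ on $B_w\cup(U\cap A_w)$. Both $y$ and $y'$ agree with $x$ on $\partial A_w\subseteq B_v\cap B_w$. By (L2) and (E4), the crossover $y[A_w\leftarrow y']$ is a candidate in $M_P$.

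This crossover agrees with $x$ on $B_v$, and on the part of $U$ in $A_w$ and in the previously processed children. Since $|B_v\cup U|\le u$, some member of $\mathcal A$ shows the same pattern on $B_v\cup U$. Replace $y$ by that member and continue. After the last child, the induction step is complete.

Finally, combine the components of $G[P]$ in the same way; their neighborhoods are empty. This gives a member of $\mathcal A$ that agrees with $x$ on $U$.

*Closure under moves.* Let $x\in K_P$ and $x^{i\to a}\in M_P$, and fix $v$. Choose $y\in\mathcal A$ agreeing with $x$ on $B_v\cup\{i\}\cup\partial\{i\}$. By (L1), $y^{i\to a}$ is a candidate in $M_P$. It agrees with $x^{i\to a}$ on $B_v$, so this pattern is in the archive. Hence $x^{i\to a}\in K_P$. Since $z_P^0\in K_P$, we conclude that $R_P\subseteq K_P$. ∎

### B.2 Proof of Lemma 5.2

Fix $M\in\{M^-,M^+\}$, with reachable set $R$. Identify points of $M_P$ with their extensions by $z^0$. For $x\in M$, put $\mathrm{Val}_i(x)=\{a:x^{i\to a}\in M\}$. Call the components of $F$ *blocks*.

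Let $P$ be a union of at most $\Delta+1$ blocks. By (L1), whether $x\in M_P$ witnesses $\{i,j\}$ depends on at most $2\Delta+2$ coordinates. By Lemma 5.1, any pair witnessed in $R_P$ is therefore witnessed in the archive. Since step 2 has ended, no such pair joins two blocks. Moves are reversible, so we obtain:

**(∗)** A move within $R_P$ at $j$ leaves $\mathrm{Val}_i$ unchanged for every $i\in P$ outside the block of $j$.

*Few blocks.* Write $P=P_1\cup\dots\cup P_s$ as a union of blocks. For each $l$, let $\gamma_l$ be a path of moves in $R_{P_l}$ starting at $z^0_{P_l}$. We claim that every tuple $(\gamma_1(t_1),\dots,\gamma_s(t_s))$ lies in $R_P$.

Use induction on $\sum_lt_l$. Choose $l$ with $t_l>0$, and suppose step $t_l$ of $\gamma_l$ sets coordinate $i$ to $a$. Let $y$ be the tuple with $t_l$ decreased by one. Rewind all the other paths from $y$ to their starting points. By induction, every point visited lies in $R_P$. By (∗), $\mathrm{Val}_i(y)=\mathrm{Val}_i(\gamma_l(t_l-1))$, and this set contains $a$. This proves the claim.

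The same rewinding shows that $\mathrm{Val}_i(x)=\mathrm{Val}_i(x_{P_l})$ for every such tuple $x$ and every $i\in P_l$.

*All blocks.* Let $\Pi$ be the product of the sets $R_{P'}$ over all blocks $P'$, and let $x\in\Pi$. Any scope meets at most $\Delta+1$ blocks. If $P$ is their union, then $x_P\in M_P$ by the claim, so $x$ satisfies that constraint. Thus $\Pi\subseteq M$. Moving one block at a time then gives $\Pi\subseteq R$.

Now let $i$ lie in the block $P'$. Let $P$ be the union of the at most $\Delta+1$ blocks that contain $i$ or one of its neighbors in $G$. By locality and the claim,
$$\mathrm{Val}_i(x)=\mathrm{Val}_i(x_P)=\mathrm{Val}_i(x_{P'}).$$
So every move from $x$ stays in $\Pi$. Hence $R\subseteq\Pi$. ∎

### B.3 Proof of Lemma 5.3

Write $K=K_P$. By Lemma 5.1 we know its projections on all sets of at most $2k+1$ coordinates. By its definition, $x\in K$ exactly when $x_U\in\mathrm{pr}_UK$ for all $|U|\le k+1$.

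Take $A\in\mathcal C$ and $S\subseteq P\setminus A$ with $|S|\le k$. Call $(A,S)$ a *split* if $x[A\leftarrow y]\in K$ whenever $x,y\in K$ agree on $S$. This holds exactly when $\mathrm{pr}_{U\cup S}K$ has the corresponding property for every $|U|\le k+1$. For one direction, lift two patterns to points of $K$. For the other, use the description of $K$ just given. So all splits can be listed. By (E3) and (E4), every $(A_v,\partial A_v)$ is a split.

Call a split $(A,S)$ *solved* if there are $v\in A$ and at most $\Delta$ solved splits $(A^l,S^l)$ such that the $A^l$ partition $A\setminus\{v\}$ and $S^l\subseteq S\cup\{v\}$. The partition is empty when $A=\{v\}$. Find all solved splits by exhaustive search, in order of increasing $|A|$. By (E2) and induction, every $(A_v,\partial A_v)$ is solved. Since $G[P]$ is connected, $(P,\emptyset)$ is among them.

For $s\in\mathrm{pr}_SK$, let $K(A\mid s)=\{x_A:x\in K,\ x_S=s\}$. For a solved split,
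$$K(A\mid s)=\bigsqcup_{a:\ (s,a)\in\mathrm{pr}_{S\cup\{v\}}K}\ \{a\}\times\prod_lK\big(A^l\mid(s,a)_{S^l}\big).\tag{2}$$
The inclusion from left to right is immediate. For the converse, start from a point of $K$ showing $(s,a)$, and cross in the desired values on each $A^l$ in turn. Each step stays in $K$ and leaves $S\cup\{v\}$ unchanged.

Equation (2) evaluates weighted sums bottom-up. With unit weights it gives counts, from which we sample top-down.

Deleting $k$ vertices from $F[P]$ leaves at most $1+k\Delta$ components. Thus $|\mathcal C|\le(d+1)^k2^{1+k\Delta}$, and the whole construction costs $(dq)^{O(k\Delta^2)}$. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Theorem 6.1 and Corollary 6.2

By Proposition 4.3, some run finishes, and every answer received before an abort is correct. Thus $F\subseteq G$ throughout.

Consider the run that finishes, and put $K=\prod_PK_P$. Lemmas 5.1 and 5.2 give $R^+=\prod_PR_P^+\subseteq K$.

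For validity, take $x\in K_P\subseteq M_P^+$. Its extension by $z^0$ lies in
$$M^+\subseteq R^-=\prod_{P'}R^-_{P'},$$
so $x\in R_P^-$. Consequently $K\subseteq\prod_PR_P^-=R^-\subseteq M^-$. Part 2 of Proposition 4.3 now gives $\Omega_\eta\subseteq\hat\Omega\subseteq\Omega$.

Lemma 5.3 counts and samples each factor of $K$. A uniform point of the selected cell has law $\hat\mu$.

There are at most $J+1$ runs, and each adds fewer than $d$ edges. Each pass of step 2 builds at most $2(d+1)^{\Delta+1}$ archives. Each archive has at most $(dq+1)^u$ members and uses at most $(d+1)^k2^{\Delta+1+k\Delta}$ crossover sets. Each membership decision costs $(d/\eta)^{O(\Delta^2)}$. Together with Lemma 5.3, the total is $(d/\eta)^{O(k\Delta^2)}$.

The corollary follows because the total variation distance is $1-\operatorname{vol}\hat\Omega/\operatorname{vol}\Omega$ and the entropy gap is $\log(\operatorname{vol}\Omega/\operatorname{vol}\hat\Omega)$. ∎

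### C.2 Proof of Theorem 6.3

Section 4 does not use treewidth. It suffices to find $R^+$ by breadth-first search, trying each $\ell$ in turn. The search needs $\mathrm{Val}_i(x)$ at each visited point $x$.

For each $i$, keep all sets $U\subseteq[d]\setminus\{i\}$ of size at most $\Delta$ as hypotheses for its neighborhood. Give each hypothesis an initially empty table from assignments on $U$ to subsets of $\Gamma$.

If all surviving hypotheses have the same entry for $x$, return that entry. It is correct, because the true neighborhood always survives and has correct entries. Otherwise compute $\mathrm{Val}_i(x)$ with $q$ membership decisions, fill the missing entries, and discard the hypotheses whose entry was wrong.

Each such computation fills an entry or discards a hypothesis. So there are at most $2d(dq+1)^\Delta$ of them in each run. Return the cells with centers in $R^+$ and apply Proposition 4.3. ∎

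## Appendix D. Proofs for Section 7

### D.1 Proof of Theorem 7.1

*Construction.* Let $b=1/400$, so that $\eta=b/400$. For a hidden $c\in\{\pm1\}^n$, use coordinates $z_i,u_i,v_i$ with $|z_i|\le3b$, $|u_i|\le1$, $|v_i|\le b$, and impose
$$\big(z_i\le-b\ \text{ or }\ c_iu_i\ge\tfrac12\big),\qquad\big(z_i\ge b\ \text{ or }\ |v_i|\le b/100\big).$$
In family (a), also require $z_i,z_{i+1}\le-b$ or $z_i,z_{i+1}\ge b$. In family (b), all the $z_i$ are one and the same coordinate. Both graphs are trees with the stated degrees.

The complement of each constraint is a union of open boxes with sides at least $2b$, which gives Assumption 3.2. The starting point $z=-2b$, $u=v=0$ lies in $\Omega_\eta$. In family (b), from any point of $\Omega_t$ with $t\le\eta$, one can move $u$ to $3c/4$ and $v$ to $0$ along segments, and then move $z$ freely. So $\Omega_t$ is connected.

Let $H$ be the box $z_i\in[-3b,-b]$, $|u_i|\le1$, $|v_i|\le b/100$. It does not depend on $c$. Put $T_c=\Omega\setminus H$. On $T_c$ we have $c_iu_i\ge1/2$ for all $i$. The set $\Omega_\eta$ contains the box
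$$z_i\in[b+\eta,3b-\eta],\qquad c_iu_i\in[\tfrac12+\eta,1-\eta],\qquad|v_i|\le b-\eta,$$
whose volume is at least $24^n\operatorname{vol}H$. Hence the uniform law on any admissible set gives $T_c$ mass at least $1-24^{-n}$.

Let $p_c=(1-\lambda)\,\mathrm{Unif}(H)+\lambda\,\mathrm{Unif}(T_c)$, where $\lambda=\delta(b/2)^n/(4\sqrt d)$.

*The oracle.* Call $y\in\mathcal X$ *blind* if at least $n/4$ of its $u$-coordinates satisfy $c_iu_i\le0$. Let $H_y$ be the part of $H$ whose $u$-coordinates are within $b$ of those of $y$. It has relative volume at least $(b/2)^n$.

Take a blind $y$, a point $x\in H_y$ and a point $x'\in T_c$. In $\|y-x'\|_2^2-\|y-x\|_2^2$, each $z$-coordinate contributes at least $-18b$ and each $v$-coordinate at least $-6b$. The $u$-coordinates contribute at least $n/16-bn$ in total. So the difference is at least $n/16-25bn=0$.

At every noise level, the posterior mass of $T_c$ is therefore at most $2\lambda(2/b)^n=\delta/(2\sqrt d)$. The denoisers of $p_c$ and $\mathrm{Unif}(H)$ thus differ by at most $\delta$ at $y$. Let the oracle return the denoiser of $\mathrm{Unif}(H)$ at blind points, and the exact denoiser elsewhere. Assumption 3.4 then holds for all sufficiently small $\sigma$.

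*The bound.* Draw $c$ uniformly. Couple the algorithm with a run that always receives the denoiser of $\mathrm{Unif}(H)$; that run is independent of $c$. By Hoeffding's inequality, each of its queries fails to be blind with probability at most $e^{-n/8}$. Its output lies in $T_c$ with probability at most $2^{-n}$.

The two runs agree as long as all queries are blind. Hence, for some $c$, the true output lies in $T_c$ with probability at most $(r+1)e^{-n/8}$. ∎

### D.2 Proof of Proposition 7.2

For some constant $\gamma>0$, it is NP-hard to approximate the independence number $\alpha$ of a cubic graph within a factor $1-4\gamma$ (Alimonti and Kann, 2000). Choose a rational $\tau\le1/2$ with $\tau^\gamma\le1/8$, and let $\eta=\tau/4$. For a cubic graph on $[d]$, put
$$\Omega=\{x\in[0,1]^d:\min(x_i,x_j)\le\tau\text{ for every edge }ij\}.$$
Membership is easy to decide, and Assumption 3.2 holds. For $t\le\eta$, the set $\Omega_t$ is star-shaped about $(t,\dots,t)$ and contains $(\tau/2,\dots,\tau/2)$.

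Each $x\in\Omega$ defines an independent set $\{i:x_i>\tau\}$. A maximum independent set shows that $\operatorname{vol}\Omega_\eta\ge2^{-d}\tau^{d-\alpha}$. The points whose independent set has size at most $\alpha-\gamma d$ have total volume at most $2^d\tau^{d-\alpha+\gamma d}$. A uniform sample from an admissible set is such a point with probability at most $(4\tau^\gamma)^d\le2^{-d}$.

Since $\alpha\ge d/4$, the sampler would give a $(1-4\gamma)$-approximation with high probability. This implies $\mathrm{NP}=\mathrm{RP}$. ∎
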